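# Characterizing the linearizations for which nonlinear Youla policies can always be given a prescribed small ball of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furieri (2026) parametrized all controllers that locally exponentially stabilize an input-affine system, with a region of attraction that depends on the parameter. We determine for which stabilizable linearizations $(A,B)$, $B\neq0$, a small ball of attraction can always be prescribed without losing completeness. This is possible exactly when $A+A^\top$ is negative definite on the left kernel of $[B\ \ AB]$. If the condition holds, then for every $C^1$ plant with this linearization and every small ball, there exists a continuous modification that yields all and only the closed-loop responses that attract the ball and leave the origin at rest. If it fails, there is a smooth plant with this linearization for which these responses form infinitely many connected components at every feasible radius, even with controllers of arbitrary order. For that plant, any finite number of connected policy classes that guarantee the ball is suboptimal by an arbitrarily large factor for some cost. We also give a quartic plant with $4d$ states and a constant input matrix that requires $2^d$ classes at one fixed radius.

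## 1. Introduction

A learned controller is trained and deployed on a set of initial conditions fixed by the task. Local stability alone does not protect these rollouts, because the region of attraction may shrink as the weights change. One would like every policy visited during training to attract the whole set.

One approach is to enforce this during optimization, using Lyapunov or barrier certificates (Berkenkamp et al., 2017; Dawson et al., 2023). Another is to build it into the policy class, following Youla et al. (1976) and nonlinear extensions such as Imura and Yoshikawa (1997). Recent neural versions cover all policies with a given global stability property, provided that a suitable global baseline is available (Furieri et al., 2022; Barbara et al., 2025). Furieri (2026) needs only a stabilizable linearization and covers all locally exponentially stabilizing controllers. As that paper notes, the size of the region of attraction is then left undetermined.

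This raises the question of whether the local result can be improved to guarantee a given ball, possibly a very small one, while still covering every controller that attracts it.

### Contributions

> For a stabilizable pair $(A,B)$ with $B\ne0$, a small ball of attraction can be prescribed, continuously and without losing completeness, for every plant with this linearization if and only if $A+A^\top$ is negative definite on the left kernel of $[B\ \ AB]$.

In position–velocity coordinates, the condition holds for the linearization of every fully actuated mechanical system and fails for that of every underactuated one. When it fails, we construct a single plant on which no positive radius can be prescribed in this way. We also derive lower bounds on the cost achieved by classes that give up completeness.

Disconnected controller sets are known for linear systems under information constraints. Static decentralized gains can form exponentially many components (Feng and Lavaei, 2020), and strictly proper full-order output-feedback realizations form at most two (Tang et al., 2023). Lee (2026) relates such topology to the existence of convex reformulations. Our obstruction occurs with full state measurement and unrestricted controller order, and it concerns trajectories rather than realizations. It also contrasts with the path-connectedness of globally asymptotically stable vector fields on $\mathbb R^n$, $n\ne4,5$ (Kvalheim, 2025), where no plant constrains the deformation.

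The proofs use three established ideas. Admissible trajectories can be homotopic as curves but not through admissible trajectories (Colonius et al., 2005). Input pulses give access to the directions $AB$, as in Lie saturation (Jurdjevic, 1997). Transients of a linear subsystem can cause finite escape in a cascade (Sussmann and Kokotović, 1991).

*Notation:* Norms are Euclidean, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. The basin of a closed loop is the set of its states whose solutions exist for all $t\ge0$ and converge to the origin.

## 2. Main Result

We study plants

$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f,g\in C^1$ and $f(0)=0$. The linearization is $(A,B)=(f'(0),g(0))$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $B\neq0$.

Throughout, $K$ is a gain for which $A+BK$ is Hurwitz. A *policy* is a system

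$$C:\quad \dot x_c=f_c(x_c,x),\qquad u=h_c(x_c,x),\qquad x_c(0)=\iota(x_0),\tag{2}$$

of any order $n_c\ge0$. The maps $f_c,h_c$ are $C^1$ and vanish at the origin, and $\iota$ is continuous.

A family $(C_\theta)$ indexed by a metric space $\Theta$ is *continuous* if its order is fixed and $f_c,h_c,\iota$, together with the Jacobians of $f_c,h_c$, are jointly continuous in $\theta$ and their arguments.

**Definition 2.** For $r\ge0$, a policy is *$r$-stabilizing* if:

- the origin of (1)–(2) is locally exponentially stable;
- $(x_0,\iota(x_0))$ lies in the basin for every $x_0\in\mathbb B_r$;
- $x_0=0$ produces $u\equiv0$.

Its *response* is the map $(x_0,t)\mapsto x(t)$ on $\mathbb B_r\times[0,\infty)$. We write $\mathcal S_r$ for the set of responses of $r$-stabilizing policies of all orders, with the topology of uniform convergence on compact sets. An *$r$-stabilizing class* is a set of $r$-stabilizing policies whose responses form a connected subset of $\mathcal S_r$.

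Any continuous architecture that is $r$-stabilizing for all values of its unconstrained weights is such a class. So is any union of these architectures, of any sizes, that share a baseline response. For small $r$, the set $\mathcal S_r$ is nonempty because it contains the response of $u=Kx$.

The main theorem of Furieri (2026), with its direction factor set to the identity, concerns the $C^1$ policies

$$\dot{\hat x}=f(x)-s(x-\hat x)+g(x)u,\qquad \dot q=f_q(q,\hat x,x),\qquad u=K\hat x+h_q(q,\hat x,x).\tag{3}$$

Here $s$ and $f_q(\cdot,0,0)$ are locally exponentially stable vector fields, $f_q(q,y,y)$ and $h_q(q,y,y)$ do not depend on $y$, and $h_q(0,0,0)=0$. The theorem states that all these policies are locally exponentially stabilizing, and that every locally exponentially stabilizing policy can be written in this form. In particular, (3) is $0$-stabilizing whenever its initial state vanishes at $x_0=0$. The next theorem addresses $r>0$.

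**Theorem 3.** *Let Assumption 1 hold, and consider the condition*

$$a^\top Aa<0\quad\text{for all } a\ne0 \text{ with } a^\top B=0 \text{ and } a^\top AB=0.\tag{4}$$

*(Sufficiency) If (4) holds, every plant (1) with linearization $(A,B)$ admits $r_0>0$ with the following property. For every $r\in(0,r_0]$ and every continuous family $(C_\theta)_{\theta\in\Theta}$ of $0$-stabilizing policies, there is a continuous family $(\tilde C_{\theta,\nu})$, indexed by $\Theta\times\mathbb R$ and with $n+1$ more states, such that:*

*i) every $\tilde C_{\theta,\nu}$ is $r$-stabilizing;*

*ii) if $C_\theta$ is $r$-stabilizing and $\nu$ is large enough, then $\tilde C_{\theta,\nu}$ and $C_\theta$ produce the same plant states and inputs from every $x_0\in\mathbb B_r$.*

*Moreover, $\mathcal S_r$ is path-connected.*

*(Necessity) If (4) fails, there is a $C^\infty$ plant (1) with linearization $(A,B)$ such that, for every $r>0$, the set $\mathcal S_r$ is either empty or has infinitely many connected components. For this plant, there is no $r>0$ at which i)–ii) can be achieved for every family.*

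The proof is in Appendix A. Applied to the $0$-stabilizing policies (3) of each order, the sufficiency statement produces exactly the responses in $\mathcal S_r$. The modified policy first runs a short maneuver toward the origin and then hands over to $C_\theta$. This is an existence result: tuning the maneuver uses information on the basin of $C_\theta$, and we make no claim about its computational cost.

Condition (4) is weaker than invariance of the ball. A linear feedback can make the symmetric part of the closed-loop matrix negative definite exactly when $a^\top Aa<0$ for all nonzero $a\in\ker B^\top$ (see Halikias et al., 2010). For $\dot x_1=x_1+x_2$, $\dot x_2=u$, no input keeps the ball invariant, yet (4) holds. The relevant distinction is whether high gain can make the overshoot in the unactuated directions arbitrarily small.

The plant in the necessity statement has states at which both $f$ and $g$ vanish, and these act as obstacles. It equals its linearization on $\mathbb B_1$ if some $a$ violates (4) strictly. For small $r$, infinitely many of the components contain the response of a smooth static feedback.

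**Remark 4 (Mechanical systems).** Consider a linearization $\dot x_1=x_2$, $\dot x_2=A_1x_1+A_2x_2+B_0u$. If $B_0$ has full row rank, so does $[B\ \ AB]$, and (4) holds. Otherwise, take $a=(a_1,0)\ne0$ with $a_1^\top B_0=0$. Then $a^\top B$, $a^\top AB$ and $a^\top Aa$ all vanish, so (4) fails. This covers the linearized cart–pendulum of Furieri (2026). Theorem 3 then rules out a guarantee based on that linearization alone. It does not assert that $\mathcal S_r$ is disconnected for the cart–pendulum itself.

**Remark 5 (Shape of the region).** After a linear change of coordinates, Theorem 3 applies to the ellipsoids $\{x^\top P^{-1}x\le r^2\}$, with $a^\top APa$ in place of $a^\top Aa$. The condition holds whenever $(A+BK)P+P(A+BK)^\top\prec0$. Hence small Lyapunov ellipsoids of the baseline can always be prescribed, even for plants on which no ball can.

## 3. Optimizing over policies with a prescribed ball of attraction

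A designer may accept an incomplete class if it still contains a nearly optimal policy. We show that this cannot be ensured independently of the cost. For a distribution $\mu$ on $\mathbb B_r$ and a stage cost $\ell$, let

$$J(C)=\mathbb E_{x_0\sim\mu}\int_0^\infty \ell(x(t),u(t))\,dt.$$

Appendix A proves the necessity statement in the following more detailed form.

**Lemma 6.** *Let Assumption 1 hold and (4) fail. There is a $C^\infty$ plant with linearization $(A,B)$ with the following property. Whenever $r>0$ and $\mathcal S_r\ne\emptyset$, there are an infinite index set $\mathcal J$, compact sets $G_j$ disjoint from $\mathbb B_r$, and nonempty relatively open sets $U_j\subset\mathbb B_r$, $j\in\mathcal J$, such that:*

*a) for each $r$-stabilizing class and all but finitely many $j$, every trajectory of the class that starts in $U_j$ meets $G_j$;*

*b) for each $j$, there is an $r$-stabilizing policy none of whose trajectories from $\mathbb B_r$ meets $G_j$.*

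**Proposition 7.** *Take the plant of Lemma 6, any $r>0$ with $\mathcal S_r\neq\emptyset$, and $\mu$ uniform on $\mathbb B_r$. For any finite collection of $r$-stabilizing classes and any $\Gamma>0$, there are an $r$-stabilizing policy $C^\star$ and a stage cost*

$$\ell(x,u)=\|x\|^2+\|u\|^2+\varphi(x),$$

*with $\varphi\ge0$ smooth, compactly supported and zero on $\mathbb B_r$, such that $J(C^\star)<\infty$ and $J(C)\ge\Gamma J(C^\star)$ for every $C$ in every class.*

*Proof.* Choose $j$ so that a) applies to all the classes, and take $C^\star$ from b). Its trajectories from $\mathbb B_r$ converge uniformly to the origin, so they fill a compact set. This set has distance $2\delta>0$ from $G_j$.

Let $N$ be the closed $\delta$-neighborhood of $G_j$. Choose $\varphi$ equal to a constant $\gamma\ge1$ on $N$ and zero on the trajectories of $C^\star$. Then $J(C^\star)$ is finite and independent of $\gamma$.

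On $N$ we have $\|\dot x\|\le L(1+\|u\|)$ for some $L$, and therefore

$$\ell(x,u)\ge\gamma+\|u\|^2\ge\frac{\sqrt\gamma}{2}(1+\|u\|)\ge\frac{\sqrt\gamma}{2L}\|\dot x\|.$$

A trajectory that meets $G_j$ and converges to the origin travels a length of at least $\delta$ inside $N$. Thus $J(C)\ge\mu(U_j)\,\delta\sqrt\gamma/(2L)$ for every $C$ in the classes. Taking $\gamma$ large gives the claim. ∎

## 4. A Polynomial Example

We next show that disconnectedness also occurs with a constant input matrix, and that it can separate linear gains. Consider

$$\dot y=-y,\qquad \dot z=-z+30v,\qquad \dot v=-v+30u,\qquad \dot w=-w+w^2(9y^2+v^2-z^2),\tag{5}$$

with state $x=(y,z,v,w)$ and the two feedbacks

$$K_\pm x=16(\pm3y-z)-8v.$$

For $d$ decoupled copies of (5) and $\sigma\in\{+,-\}^d$, let $K_\sigma$ apply $K_{\sigma_i}$ to copy $i$. Let $x^{(i)}$ equal $(\sqrt5/2,0,0,1)$ in copy $i$ and zero elsewhere, so that $\|x^{(i)}\|=3/2$.

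### 4.1 Results and discussion

**Proposition 8.** *Consider $d$ copies of (5), with $r=3/2$ and $\mu$ uniform on $\{x^{(1)},\dots,x^{(d)}\}$. The $2^d$ gains $K_\sigma$ are $r$-stabilizing, and their responses lie in distinct components of $\mathcal S_r$. Given fewer than $2^d$ $r$-stabilizing classes and any $\Gamma>0$, there are a positive definite quadratic stage cost and a $\sigma$ such that $J(C)\ge\Gamma J(K_\sigma)$ for every $C$ in every class.*

*Proof.* We first work with one copy. Put $(Y,Z,V)=e^t(3y,z,v)$ and let primes denote derivatives in $s=30t$. Then $Y$ is constant, $Z'=V$ and $V'=e^tu$. Solving the last equation of (5) gives

$$w(t)=\frac{w_0e^{-t}}{1-w_0I(30t)/30},\qquad I(S)=\int_0^S e^{-s/10}\,(Y^2+Z'^2-Z^2)\,ds.\tag{6}$$

*The gains attract the ball.* Under $K_\pm$, the error $E=\pm Y-Z$ satisfies $E''+8E'+16E=0$. Hence the closed-loop Jacobian is Hurwitz and

$$E=E_0(1+4s)e^{-4s}-V_0\,se^{-4s}.$$

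Direct integration over $[0,\infty)$ gives

$$\int|E|\le\frac{|E_0|}2+\frac{|V_0|}{16},\qquad \int E^2\le\frac{5E_0^2}{8}+\frac{V_0^2}{128},\qquad \int E'^2=E_0^2+\frac{V_0^2}{16}.$$

The bracket in (6) equals $\pm2YE+E'^2-E^2$. With $\varrho^2=y_0^2+z_0^2+v_0^2$, we have $|Y|\le3\varrho$, $|E_0|\le\sqrt{10}\,\varrho$ and $|V_0|\le\varrho$. Bounding $I$ from above and below separately yields

$$|I(S)|\le 2|Y|\!\int\!|E|+\max\Big\{\!\int\! E'^2,\int\! E^2\Big\}\le\Big(3\sqrt{10}+\frac38+10+\frac1{16}\Big)\varrho^2\le20\varrho^2.$$

On $\mathbb B_{3/2}$ we have $|w_0|\varrho^2\le|w_0|(9/4-w_0^2)\le3\sqrt3/4$. The denominator in (6) therefore stays at least $1-\sqrt3/2>0$, and $w\to0$. Applying this to each copy shows that every $K_\sigma$ is $r$-stabilizing.

*The gains are separated.* Start from $(\sqrt5/2,0,0,1)$ with any input, and suppose $Z(\pi)=0$. The function $\zeta=e^{-s/20}Z$ vanishes at $0$ and $\pi$, so Wirtinger's inequality gives $\int_0^\pi\zeta'^2\ge\int_0^\pi\zeta^2$. Consequently,

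$$\int_0^\pi e^{-s/10}(Z'^2-Z^2)\,ds=\int_0^\pi\Big(\zeta'^2-\zeta^2+\frac{\zeta^2}{400}\Big)ds\ge0.$$

Since $Y^2=45/4$ and $e^{-\pi/10}<0.731$, we get $I(\pi)\ge112.5\,(1-e^{-\pi/10})>30$. By (6), $w$ escapes to infinity before $t=\pi/30$.

Every response in $\mathcal S_r$ thus has $z_i(\pi/30)\neq0$ from $x^{(i)}$. The vector of these $d$ signs is constant on each component. Under $K_\pm$ we have $Z=\pm Y\big(1-(1+4s)e^{-4s}\big)$, so the sign vector of $K_\sigma$ is $\sigma$.

*The cost gap.* Fewer than $2^d$ classes miss some sign vector $\sigma$. Take $\ell=\|u-K_\sigma x\|^2+\varepsilon\|x\|^2$, so that $J(K_\sigma)=O(\varepsilon)$. Each $C$ in the classes has the wrong sign in some copy $i$. Its value of $z_i(\pi/30)$ from $x^{(i)}$ then differs from that of $K_\sigma$ by at least a fixed positive amount.

The states $(y_i,z_i,v_i)$ form a linear system driven by $(u-K_\sigma x)_i$. By the Cauchy–Schwarz inequality, this signal has energy at least some absolute constant $c>0$. Hence $J(C)\ge c/d$, and it remains to take $\varepsilon$ small. ∎

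In (5), the controller can prevent escape by moving $z$ quickly in either direction, but it cannot interpolate continuously between the two choices. The linearization satisfies (4), because the left kernel of $[B\ \ AB]$ consists of the $y$ and $w$ directions, where $a^\top Aa=-\|a\|^2$. The example therefore also shows that the restriction to small radii in the sufficiency statement cannot be removed.

## 5. Conclusions

Condition (4) marks how far the local parametrization of Furieri (2026) can be extended to a prescribed ball on the basis of the linearization. When it holds, small balls can be prescribed without losing any response. When it fails, there is a plant on which every feasible radius requires infinitely many classes, and any finite number of them incurs an unbounded loss for some cost.

Two questions remain open. The first is whether a plant with a constant input matrix can exhibit the obstruction at every small radius. The second is whether the maneuver in the sufficiency proof can be tuned efficiently during training.

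## Appendix A. Proof of Theorem 3

An equilibrium of a $C^1$ vector field is locally exponentially stable if and only if its Jacobian is Hurwitz (Khalil, 2002, Corollary 4.3). In a continuous family of such closed loops, a quadratic Lyapunov function for one parameter therefore works on a common neighborhood for all nearby parameters. Continuous dependence of solutions then shows that

$$\{(\theta,x,x_c):\ (x,x_c)\text{ is in the basin under }C_\theta\}\ \text{ is open.}\tag{A.1}$$

Convergence is uniform and exponential on compact subsets of a basin.

**(Sufficiency)** We construct a maneuver that approaches the origin and can be shortened continuously to nothing, with its endpoint always nearly inside $\mathbb B_r$.

*Step 1: an ideal cycle.* Let $W=[B\ \ AB]$. By (4) and Finsler's lemma, there are $k,c>0$ such that $H=A-kWW^\top$ satisfies $\xi^\top H\xi\le-4c\|\xi\|^2$. With $K_1=-kB^\top$ and $K_2=-k(AB)^\top$,

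$$H=A+BK_1+ABK_2.$$

For small $\xi$, let $\phi_\xi^\pm$ be the time-one maps of $\dot x=\pm g(x)K_2\xi$, which are mutually inverse. Let $\psi_\xi^s$ be the time-$s$ map of $\dot x=f(x)+g(x)K_1\xi$. Define

$$x_s=\psi_\xi^s(\phi^+_\xi(\xi)),\qquad P_s(\xi)=\phi_\xi^-(x_s).$$

Then $P_0(\xi)=\xi$. As $(s,\xi)\to0$, we have $x_s=(I+BK_2)\xi+o(\|\xi\|)$ and $D\phi_\xi^-(x_s)=I+O(\|\xi\|)$. Hence

$$\partial_sP_s(\xi)=D\phi_\xi^-(x_s)\big(f(x_s)+g(x_s)K_1\xi\big)=H\xi+o(\|\xi\|).$$

Integration gives $P_s(\xi)=\xi+sH\xi+o(s\|\xi\|)$. There are therefore $r_1>0$ and $0<\delta\le\min\{1,1/(2c)\}$ with

$$\|P_s(\xi)\|\le(1-2cs)\|\xi\|\qquad\text{for } 0\le s\le\delta,\ \|\xi\|\le r_1.\tag{A.2}$$

*Step 2: finite pulses.* For $\varepsilon\in(0,1]$ and $\sigma\in[0,1]$, a *cycle of progress $\sigma$* from $\xi$ applies three constant inputs:

1. $K_2\xi/\varepsilon$, for time $\varepsilon\min\{2\sigma,1\}$;
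2. $K_1\xi$, for time $s=\delta\max\{2\sigma-1,0\}$;
3. $-K_2\xi/\varepsilon$, for time $\varepsilon\min\{2\sigma,1\}$.

In the time scale $t/\varepsilon$, the first and third phases follow the fields $\varepsilon f(x)\pm g(x)K_2\xi$. Without the term $\varepsilon f$, the cycle would end at $P_s(\xi)$.

After reducing $r_1$, all states during the cycle are $O(\|\xi\|)$, uniformly in $\varepsilon$ and $\sigma$. Since $f(0)=0$, Grönwall's inequality places the endpoint within $L\varepsilon\|\xi\|$ of $P_s(\xi)$, for a constant $L>0$.

Restrict to $\varepsilon\le\varepsilon_0=\min\{1,c\delta/L\}$. By (A.2), a full cycle ($\sigma=1$) multiplies the norm by at most $\kappa=1-c\delta$. Any cycle multiplies it by at most $1+L\varepsilon$.

The *maneuver of length $\tau\ge0$* runs cycles $i=0,1,\dots$ with progress $\min\{1,\max\{0,\tau-i\}\}$. Cycle $i$ uses as $\xi$ the $i$-th iterate of $x_0$ under the full-cycle map. Its input thus equals $v_j(x_0)$ on $[t_{j-1},t_j)$, $j\ge1$, where:

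- the times $0=t_0\le t_1\le\cdots$ are continuous in $(\tau,\varepsilon)$, and equal the total duration $T$ for $j\ge3\lceil\tau\rceil$;
- each $v_j$ is independent of $\tau$ and is $C^1$ in $(x_0,\varepsilon)$.

The endpoint $X(x_0)$ is continuous in $(x_0,\tau,\varepsilon)$ and satisfies

$$\|X(x_0)\|\le(1+L\varepsilon)\,\bar\kappa(\tau)\|x_0\|,\qquad \bar\kappa(\tau)=\min\{1,\kappa^{\tau-1}\}.\tag{A.3}$$

Set $r_0=r_1/2$. Extend $v_j$ and $X$ to $\mathbb R^n$ using a smooth cutoff equal to one on $\mathbb B_{r_0}$.

*Step 3: realization as a policy.* Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, zero on $(-\infty,-1]$ and one on $[0,\infty)$. For $\eta>0$, put $\chi_j(t)=\chi((t-t_j)/\eta)$ and $\chi_\infty(t)=\chi((t-T)/\eta)$. Given a $0$-stabilizing policy $C$, define

$$\begin{aligned}u&=\sum_{j\ge1}\big(\chi_{j-1}(t)-\chi_j(t)\big)v_j(x_0)+\chi_\infty(t)h_c(x_c,x),\\ \dot x_c&=\chi_\infty(t)f_c(x_c,x),\qquad x_c(0)=\iota(X(x_0)).\end{aligned}\tag{A.4}$$

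The sum is finite, and for $t\ge T$ these are the equations of $C$.

To obtain the form (2), add the $n+1$ states $\dot\omega=-\omega$, $\omega(0)=1$, and $\dot\zeta=-\zeta$, $\zeta(0)=x_0$. For $\omega>0$, substitute $t=-\log\omega$ and $x_0=\zeta/\omega$ in the dynamics and output. For $\omega\le0$, use the equations of $C$. The resulting policy is $C^1$. Near the origin it consists of $C$ and decoupled stable states, so it is locally exponentially stabilizing.

We need three further properties.

- If $x_0=0$, then all $v_j$ and $X$ vanish. The plant stays at zero while $x_c$ follows a time change of its trajectory under $C$, along which $h_c=0$. Thus $u\equiv0$.
- If $\tau=0$, then all $\chi_j$ equal one for $t\ge0$, and $X(x_0)=x_0$ on $\mathbb B_{r_0}$. Thus (A.4) reproduces $C$ exactly.
- On $[0,T]$, the dynamics differ from the maneuver with $x_c$ held constant only on a set of times of measure at most $3\lceil\tau\rceil\eta$. By Grönwall's inequality, as $\eta\to0$,

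$$(x(T),x_c(T))=\big(X(x_0),\iota(X(x_0))\big)+O(\eta).\tag{A.5}$$

This estimate is uniform on $\mathbb B_{r_0}$ and, for a continuous family, locally uniform in $(\theta,\tau,\varepsilon)$.

*Step 4: continuous tuning.* We use the following selection rule. Suppose every point of a metric space has an open neighborhood $U$ and a threshold $s_U$ such that some property holds on $U$ for all $s\ge s_U$. Averaging the thresholds with a locally finite partition of unity gives a continuous choice of $s$ with that property, because the average is at least the smallest active threshold.

Let $R(\theta)$ be the supremum of the $\varrho$ for which $C_\theta$ is $\varrho$-stabilizing. By (A.1), $R$ is positive and lower semicontinuous, and $C_\theta$ is $\varrho$-stabilizing exactly when $\varrho<R(\theta)$. Fix $r\in(0,r_0]$ and consider the closed set

$$\mathcal Z=\{(\theta,\nu):\ \operatorname{dist}(\theta,\{R\le r\})\ge e^{-\nu}\},$$

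where the distance to the empty set is infinite. Apply the selection rule three times on $\Theta\times\mathbb R$.

1. Choose $\tau\ge0$ with $\bar\kappa(\tau)r<R(\theta)$. At points of $\mathcal Z$, use the neighborhood $\{R>r\}\times\mathbb R$ and threshold zero. Elsewhere use neighborhoods disjoint from $\mathcal Z$. Then $\tau=0$ on $\mathcal Z$.
2. Choose $1/\varepsilon\ge1/\varepsilon_0$ with $(1+L\varepsilon)\bar\kappa(\tau)r<R(\theta)$. By (A.3), the points $(X(x_0),\iota(X(x_0)))$, $x_0\in\mathbb B_r$, form a compact subset of the basin under $C_\theta$.
3. Choose $1/\eta\ge1$ so that $(x(T),x_c(T))$ lies in that basin for all $x_0\in\mathbb B_r$. Local thresholds exist by (A.1) and (A.5).

Let $\tilde C_{\theta,\nu}$ be (A.4) with these choices. It is a continuous family of $r$-stabilizing policies, which proves i). If $C_\theta$ is $r$-stabilizing, then $(\theta,\nu)\in\mathcal Z$ for all large $\nu$, which proves ii).

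*Step 5: connectedness.* This step uses only i)–ii), so it applies to any plant and radius for which they can be achieved.

Let $C^0,C^1$ be $r$-stabilizing. As in the necessity argument of Furieri (2026), let a controller simulate both closed loops internally from $x_0$. Denote the simulated plant states and inputs by $(x^0,u^0)$ and $(x^1,u^1)$, and apply

$$u=Kx+(1-\lambda)(u^0-Kx^0)+\lambda(u^1-Kx^1),\qquad\lambda\in[0,1].$$

The closed-loop Jacobian is block triangular with Hurwitz diagonal blocks. For $x_0=0$, the input vanishes and the internal states converge. This is therefore a continuous family of $0$-stabilizing policies. By uniqueness of solutions, it reproduces $C^0$ at $\lambda=0$ and $C^1$ at $\lambda=1$.

Properties i)–ii) now give a continuous map $[0,1]\times\mathbb R\to\mathcal S_r$ whose image contains both responses. Hence $\mathcal S_r$ is path-connected.

**(Necessity)** It suffices to prove Lemma 6. Indeed, if a nonempty $\mathcal S_r$ had finitely many components, a) would give a $j$ such that every response meets $G_j$, contradicting b). Step 5 then excludes i)–ii). If $\mathcal S_r$ is empty, i) is impossible.

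*Step 1: the plant.* Take a unit vector $a$ with $a^\top B=0$, $a^\top AB=0$ and $\alpha_1:=a^\top Aa\ge0$. Set $\alpha_2=1$ if $\alpha_1=0$, and $\alpha_2=0$ otherwise. Choose a unit vector $b=Bu_b$, with its sign such that $a^\top A^2b\ge0$. Define

$$y=a^\top x,\qquad z=b^\top x,\qquad F(x)=Ax+\alpha_2y^2a,\qquad p=a^\top F(x).$$

The functions $y$ and $p$ are invariant under translations along the range of $B$. For $c>0$, let $\bar p(c)=p(ca)=\alpha_1c+\alpha_2c^2$. This function is positive and increasing, and $\bar p(2c)\le4\bar p(c)$.

Enumerate the positive rationals without repetition as $c_1,c_2,\dots$, and put $p_j=\bar p(c_j)/8$. Define

$$\Omega_0=\{\|x-zb\|<2,\ z>-2\},\qquad O_j=\{y=c_j,\ p\ge p_j,\ z=j+1\},\qquad \Omega=\Omega_0\setminus\bigcup_jO_j.$$

The closed sets $O_j$ form a locally finite family, so $\Omega$ is open. It contains $\mathbb B_1$. Every closed set is the zero set of a smooth function, so there is a smooth $\rho:\mathbb R^n\to[0,1]$ that is positive exactly on $\Omega$ and equals one on $\mathbb B_1$. The plant is

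$$\dot x=\rho(x)\big(F(x)+Bu\big).\tag{A.6}$$

Its linearization is $(A,B)$. Points outside $\Omega$ are stationary under every input. By uniqueness, every trajectory that converges to the origin lies entirely in $\Omega$.

Along (A.6), whatever the input,

$$\dot y=\rho p,\qquad \dot p=\rho\,(a^\top A^2x+2\alpha_2yp).$$

On $\Omega_0$, the quantities $y$, $p$ and $x-zb$ are bounded, and $z\,a^\top A^2b$ is bounded below. Hence $\dot p\ge-M\rho$ for some $M>0$, and

$$\frac{d}{dt}\big(p^2+2My\big)\ge0\qquad\text{while } p\ge0.\tag{A.7}$$

*Step 2: proof of a).* Fix $r>0$ with $\mathcal S_r\ne\emptyset$. The set

$$\mathcal J=\Big\{j:\ r<c_j<2r,\quad 2M(c_j-r)<\tfrac34\bar p(r)^2\Big\}$$

is infinite. For $j\in\mathcal J$ we have $p_j\le\bar p(r)/2$. The point $x_0=ra$ therefore satisfies

$$0<y(x_0)<c_j,\qquad p(x_0)>0,\qquad p(x_0)^2+2My(x_0)>p_j^2+2Mc_j.\tag{A.8}$$

Let $U_j$ be a convex, relatively open neighborhood of $ra$ in $\mathbb B_r$ on which (A.8) holds. Let

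$$G_j=\{x\in\overline{\Omega}_0:\ y=c_j,\ p\ge p_j,\ z\le j+1\}.$$

This set is compact and disjoint from $\mathbb B_r$.

Consider any response in $\mathcal S_r$ and its trajectory from $x_0\in U_j$. Since $y\to0$, there is a first time $t^*$ at which $p=0$. On $[0,t^*]$ the function $y$ is strictly increasing, and (A.7)–(A.8) give $y(t^*)>c_j$. So $y$ first reaches $c_j$ at a time $T_j<t^*$. The same inequalities give $p(T_j)>p_j$. The trajectory avoids $O_j$, so

$$z(T_j)\ne j+1.$$

Because $y$ increases strictly up to and beyond $T_j$, this time depends continuously on the response and on $x_0$. For a given class, the sign of $z(T_j)-(j+1)$ is therefore the same for all its policies and all $x_0\in U_j$.

Fix one policy in the class. Its trajectory from $ra$ is bounded, so the sign is negative for all but finitely many $j$. A negative sign means $x(T_j)\in G_j$, which proves a).

*Step 3: proof of b).* Fix $j\in\mathcal J$ and any $r$-stabilizing policy $C$. We modify $C$ so that it jumps over $O_j$.

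The closed-loop trajectories from $\{(x_0,\iota(x_0)):x_0\in\mathbb B_r\}$, together with the origin, form a compact subset of $\Omega\times\mathbb R^{n_c}$. Let $\mathcal N\subset\Omega\times\mathbb R^{n_c}$ be a compact neighborhood of this set. Put $\bar z=\max_{\mathcal N}|z|$ and $\Lambda=\bar z+j+2$.

Choose smooth functions $\beta_1,\beta_2$ with values in $[0,1]$ as follows. The function $\beta_1$ is supported in $[-1,1]$ and has $\beta_1(0)=1$. The function $\beta_2$ vanishes on $(-\infty,p_j/2]$ and equals one on $[p_j,\infty)$. For $0<\varepsilon<c_j-r$, define

$$\beta(x)=\beta_1\Big(\frac{y-c_j}{\varepsilon}\Big)\beta_2(p),\qquad \Psi(\xi)=\xi+\Lambda\beta(\xi)b.$$

Since $\beta$ is invariant along $b$, the map $\Psi$ is a diffeomorphism with inverse $x\mapsto x-\Lambda\beta(x)b$. It is the identity near $\mathbb B_r$.

We claim that, for small $\varepsilon$,

$$\Psi(\xi)\in\Omega\setminus G_j\qquad\text{for all }(\xi,x_c)\in\mathcal N.\tag{A.9}$$

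The map $\Psi$ can only increase $z$ and leaves $x-zb$ unchanged, so $\Psi(\xi)\in\Omega_0$. If $y=c_j$ and $p\ge p_j$, then $\beta=1$ and $z(\Psi(\xi))\ge j+2$. This excludes $O_j$ and $G_j$. Only finitely many other $O_i$ have height at most $\bar z+\Lambda$. If $\varepsilon<|c_i-c_j|$ for each of them, then $\Psi$ is the identity on $\{y=c_i\}$, and they are excluded too. This proves (A.9).

Let $\bar\rho$ be a positive smooth function equal to $\rho$ on the projection of $\mathcal N$. Writing $\xi=\Psi^{-1}(x)$, define a policy with the same initialization as $C$ by

$$\dot x_c=\frac{\rho(x)}{\bar\rho(\xi)}f_c(x_c,\xi),\qquad u=h_c(x_c,\xi)+\Lambda\big(\nabla\beta(x)^\top F(x)\big)u_b.\tag{A.10}$$

It agrees with $C$ for $x$ near zero. It is thus locally exponentially stabilizing and leaves $x_0=0$ at rest.

We have $\nabla\beta^\top B=0$ and $F(x)=F(\xi)+\Lambda\beta Ab$. While $(\xi,x_c)\in\mathcal N$, use the time $s$ given by $ds/dt=\rho(x)/\rho(\xi)$. By (A.9), this factor lies between two positive constants for each fixed small $\varepsilon$. The closed loop becomes

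$$\xi'=\rho(\xi)\big(F(\xi)+Bh_c(x_c,\xi)\big)+\rho(\xi)\Lambda\beta(\xi)Ab,\qquad x_c'=f_c(x_c,\xi).\tag{A.11}$$

This is the closed loop under $C$ plus a perturbation of norm at most $\Lambda\|Ab\|$. The perturbation is supported in the slab $\{|y-c_j|\le\varepsilon,\ p\ge p_j/2\}$.

Solutions spend little time in this slab. Inside $\mathcal N$, we have $y'=\rho(\xi)p$ because $a^\top Ab=0$. We also have $\rho(\xi)\ge\rho_0>0$ and $|p'|\le L$, with positive constants independent of $\varepsilon$. If a time interval of length at most $p_j/(4L)$ contains a visit to the slab, then $p\ge p_j/4$ throughout it. On that interval $y'\ge\rho_0p_j/4$, so the time spent in the slab is at most $8\varepsilon/(\rho_0p_j)$. Over any fixed horizon, up to the first exit from $\mathcal N$, the perturbation therefore has $L^1$ norm $O(\varepsilon)$.

Finally, choose an open neighborhood $\mathcal V$ of the origin that is forward invariant under $C$ and contained in the basin, in $\mathcal N$ and in $\{\|\xi\|<r\}$. Choose $T$ such that all unperturbed solutions with $x_0\in\mathbb B_r$ lie in $\mathcal V$ at time $T$.

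By Grönwall's inequality, the solutions of (A.11) remain within $O(\varepsilon)$ of the unperturbed ones on $[0,T]$, uniformly in $x_0$. For small $\varepsilon$, they never leave $\mathcal N$ and they lie in $\mathcal V$ at time $T$. The perturbation vanishes on $\mathcal V$, so they converge to the origin.

Hence (A.10) is $r$-stabilizing, and by (A.9) its trajectories avoid $G_j$. This proves b), and with it Lemma 6 and Theorem 3. For small $r$ one can take $C$ to be $u=Kx$, in which case (A.10) is a smooth static feedback. ∎
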